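# Exact learning rates of neural network estimators for every Borel measure

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, regression by feed forward neural networks (FNNs) with one hidden layer of logistic neurons is studied under an arbitrary Borel probability measure $\rho_X$ on $R^d$. Two optimality theorems are proved for Hölder classes of any non-integer order. First, there are $Cm$ neurons whose span approximates the class in $L^2_{\rho_X}$ as well, up to a constant, as the best $m$-dimensional space. Second, an explicit least-square FNNs estimator, which does not know $\rho_X$, attains up to a constant the minimax risk of that particular $\rho_X$. The constants do not depend on the measure, and no density, doubling, dimension or tail condition is imposed. For integer orders, the risk bound loses at most one logarithm.**

## I. Introduction

Let $\rho$ be a Borel probability measure on $R^d\times[-L,L]$, $L\ge1$, and let $(x_1,y_1),\dots,(x_n,y_n)$, $n\ge3$, be drawn independently from it. Write $\rho_X$ for the law of $x$, $f_\rho(x)=E(y|x)$ for the regression function, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2_{\rho_X}$. Put $\varepsilon_z(f):=\frac1n\sum_i(f(x_i)-y_i)^2$, and let $\pi f$ be the truncation of $f$ to $[-L,L]$.

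With $\sigma(t)=1/(1+e^{-t})$, consider the hypothesis space

$$\mathcal H_m:=\Big\{\sum_{j=0}^m c_j\sigma(a_j\cdot x+b_j):\ a_j\in R^d,\ b_j\in R,\ \sum_j|c_j|\le L_n\Big\}$$

and the regularized estimator

$$f_z=\arg\min_{f\in\mathcal H_m}\Big(\varepsilon_z(f)+\lambda\sum_jc_j^2\Big).\tag{1}$$

Zhao and Yu [1] bounded the error of (1) for $d=1$ by means of FNNs operators, with the aim of allowing an irregular $\rho_X$. Their operators use a uniform grid and are shown to be bounded under an extra condition on $\rho_X$. No lower bound is given. This leaves a natural question: *does one hidden layer give the best possible rate for every Borel measure?*

To make it precise, fix $\alpha>0$ and $r=\lceil\alpha\rceil-1$. Let $\Lambda^\alpha$ consist of the $f\in C^r(R^d)$ whose derivatives of orders $0,\dots,r$ are bounded by 1, and whose derivatives of order $r$ are $(\alpha-r)$-Hölder with constant 1. The Kolmogorov width and the minimax risk of $\rho_X$ are

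$$D_m(\rho_X):=\inf_{\dim U\le m}\ \sup_{f\in\Lambda^\alpha}\ \inf_{g\in U}\|f-g\|,\qquad R_n(\rho_X):=\inf_{\hat f}\ \sup_\rho E\|\hat f-f_\rho\|^2 .$$

The last supremum is over all $\rho$ with the given marginal and $f_\rho\in\Lambda^\alpha$. The estimator $\hat f$ may be randomized and may use $\rho_X$.

Earlier optimality results for networks are expressed through a dimension. For Lebesgue measure, shallow sigmoidal networks reach the order of the widths (see [4], and [5] for recent constructions). The rate $n^{-2\alpha/(2\alpha+d)}$ is known up to a logarithm for shallow ReLU networks when $\alpha<(d+3)/2$ [6], and for smooth networks of depth seven [7]. Nagler [8] removed the logarithm for deep ReLU networks. For deep networks, $d$ has been replaced by a Minkowski, manifold or entropic dimension, with logarithmic or slightly larger losses [9]–[12]. Rates that depend on the individual design were studied for univariate densities, and other estimators, in [13], [14].

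In this paper, shallow networks are compared with $D_m(\rho_X)$ and $R_n(\rho_X)$ themselves. The difficulty is that an irregular measure needs very different resolutions at different places, whereas for $d\ge2$ a steep neuron acts along a whole hyperplane. It is overcome by one fixed measure on the neurons, which is compatible with every configuration of points (Propositions 1 and 2).

Throughout, $C,C_0,C_1$ are positive constants depending only on $\alpha,d,L$. The value of $C$ may change from line to line.

## II. Modified Sigmoidal Functions and the Direct Theorem

As in [1], we use the function of Chen and Cao [2],

$$\Phi(t):=\tfrac12\big(\sigma(t+1)-\sigma(t-1)\big).$$

It is a positive Schwartz function. For $w=(a,b)\in R^{d+1}$, the function $\Phi_w(x):=\Phi(a\cdot x+b)$ consists of two neurons. Put $\beta:=\alpha+d/2$ and

$$d\mu(w):=(1+|a|^2)^{-\beta}\,da\,db,\qquad Tq(x):=\int q(w)\Phi_w(x)\,d\mu(w),\quad q\in L^2_\mu .$$

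We write $\hat F(\xi)=\int F(x)e^{-i\xi\cdot x}dx$ and $\|F\|_{H^\beta}^2=\int|\hat F(\xi)|^2(1+|\xi|^2)^\beta d\xi$. For a finite nonempty $S\subset R^d$, let

$$\delta_S(x):=\min\{1,\operatorname{dist}(x,S)\}.$$

*Definition 1:* A *gauge of size* $k\ge1$ is a function $\delta$ of one of the following two kinds.

(i) $\delta=\delta_S$ with $|S|\le k$. This kind is allowed only when $\alpha$ is not an integer.

(ii) For a family of $k$ closed balls with radii in $(0,1]$, $\delta(x)$ is the least radius of a ball of the family containing $x$, and $\delta(x)=1$ if there is none.

The second kind serves only to include integer orders.

*Proposition 1:* (a) The integrals $\int|\Phi_w(x)|d\mu(w)$ and $\kappa:=\int\Phi_w(x)^2d\mu(w)$ are finite and independent of $x$.

(b) Every real $F\in C_c^\infty(R^d)$ equals $Tq$ for a real $q$ with $\|q\|_{L^2_\mu}\le C\|F\|_{H^\beta}$.

(c) For every gauge $\delta$ of size $k$ there are a space $V$ of bounded Borel functions with $\dim V\le Ck$, and $v_w\in V$ depending measurably on $w$, such that

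$$\int|\Phi_w(x)-v_w(x)|^2d\mu(w)\le C\delta(x)^{2\alpha},\qquad x\in R^d.\tag{2}$$

*Proof.* (a) Integrate first in $b$ and use $2\beta>d$.

(b) This is a ridgelet-type representation (cf. [15]). Choose $[\tau_0,\tau_1]\subset(0,\infty)$ on which $\hat\Phi\ne0$, and set

$$q(a,b):=\frac{(1+|a|^2)^\beta}{(2\pi)^d(\tau_1-\tau_0)}\int_{\tau_0}^{\tau_1}\frac{\tau^d\hat F(\tau a)}{\hat\Phi(\tau)}\,e^{-i\tau b}\,d\tau .$$

We have $\int\Phi(u+b)e^{-i\tau b}db=e^{i\tau u}\hat\Phi(\tau)$, so Fubini's theorem and Fourier inversion give $Tq=F$. By Plancherel's theorem in $b$,

$$\|q\|^2_{L^2_\mu}\le C\int_{\tau_0}^{\tau_1}\!\!\int|\hat F(\tau a)|^2(1+|a|^2)^\beta\,da\,d\tau\le C\|F\|^2_{H^\beta}.$$

Finally, replace $q$ by its real part.

(c) Let $l=\lfloor\alpha\rfloor$, and let $p_{w,s}$ be the Taylor polynomial of $\Phi_w$ of degree $l$ at $s$. With $E_l(u):=e^{iu}-\sum_{j\le l}(iu)^j/j!$ and $h=x-s$, Plancherel's theorem gives

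$$\begin{aligned}\int|\Phi_w(x)-p_{w,s}(x)|^2db&=\frac1{2\pi}\int|\hat\Phi(\tau)|^2|E_l(\tau a\cdot h)|^2d\tau\\&\le C\min\{(|a||h|)^{2l+2},(|a||h|)^{2l}\}.\end{aligned}\tag{3}$$

For a gauge of kind (i), divide $\{\operatorname{dist}(x,S)<1\}$ into Borel cells according to a nearest point $s\in S$. Put $v_w=p_{w,s}$ on the cell of $s$. Since $l<\alpha<l+1$, the right side of (3) has integral $C|h|^{2\alpha}$ against $|a|^{-2\alpha-d}da$.

For kind (ii), assign each covered point to a smallest ball containing it. On the cell of the ball with center $s$ and radius $R$, put $v_w=p_{w,s}$ if $|a|\le1/R$, and $v_w=0$ otherwise. On this cell the left side of (2) is at most

$$C\int_{|a|\le1/R}(|a|R)^{2l+2}|a|^{-2\alpha-d}da+C\int_{|a|>1/R}|a|^{-2\alpha-d}da\le CR^{2\alpha}.$$

In both cases put $v_w=0$ outside the cells, where $\delta=1$ and (a) applies. Take for $V$ the piecewise polynomials of degree at most $l$ on the cells, extended by zero. ∎

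The next proposition says that the Sobolev cost of matching a Hölder function near $k$ points is linear in $k$, however the points are placed. The space $H^{\alpha+d/2}$ is familiar from Gaussian process regression [16]. The proof is a Whitney construction, with a counting of scales in the spirit of Fefferman and Klartag [17].

*Proposition 2:* For every gauge $\delta$ of size $k$ and every $f\in\Lambda^\alpha$ there is a real $q$ with

$$\|q\|_{L^2_\mu}^2\le Ck,\qquad|f(x)-Tq(x)|\le C\delta(x)^\alpha,\quad x\in R^d.\tag{4}$$

*Proof.* Let $S$ be the set defining $\delta$, or the set of centers of the balls. Then $\delta_S\le\delta$. By Proposition 1(b), it suffices to find $F\in C_c^\infty$ with $|f-F|\le C\delta_S^\alpha$ and $\|F\|^2_{H^\beta}\le Ck$.

Put $S_j=\emptyset$ for $j<0$. For $j\ge0$, let $S_j\supset S_{j-1}$ be a maximal subset of $S$ with mutual distances at least $2^{-j}$. Choose smooth functions $\chi_j$ and $\varphi_{j,s}$ $(s\in S_j)$ with values in $[0,1]$ and derivatives of order $i$ of size $O(2^{ji})$, such that:

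- $\chi_j=1$ where $\operatorname{dist}(x,S)\le2^{-j}$, and $\chi_j=0$ where $\operatorname{dist}(x,S)\ge2^{1-j}$;
- $\varphi_{j,s}$ is supported in $B(s,4\cdot2^{-j})$, and $\sum_s\varphi_{j,s}=1$ where $\operatorname{dist}(x,S)\le2^{1-j}$.

The partition of unity exists because the balls $B(s,3\cdot2^{-j})$, $s\in S_j$, cover the latter set, and the balls $B(s,4\cdot2^{-j})$ have bounded overlap.

Let $P_s$ be the Taylor polynomial of $f$ of degree $r$ at $s$. Define

$$F_j:=\sum_{s\in S_j}\varphi_{j,s}P_s,\qquad u_0:=\chi_0F_0,$$

and, for $j\ge1$,

$$u_j:=\chi_j(F_j-F_{j-1})=\chi_j\sum_{s\in S_j}\sum_{s'\in S_{j-1}}\varphi_{j,s}\varphi_{j-1,s'}(P_s-P_{s'}).\tag{5}$$

Let $k_0=|S_0|$, and let $k_j$ count the nonzero terms in (5). In such a term, $s\ne s'$ both belong to $S_j$ and $|s-s'|\le12\cdot2^{-j}$. Hence they cannot both belong to $S_{j-4}$. Each point of $S_j$ has at most $C$ other points of $S_j$ within this distance. Therefore

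$$k_j\le C|S_j\setminus S_{j-4}|,\qquad\sum_jk_j\le Ck.\tag{6}$$

In particular, $F:=\sum_ju_j$ is a finite sum.

For $x\notin S$, summation by parts gives

$$f-F=(1-\chi_0)f+\sum_{j\ge0}(\chi_j-\chi_{j+1})(f-F_j).$$

The weights on the right are nonnegative and have sum 1. Where $\chi_0\ne1$, we have $\delta_S=1$. Where $\chi_j\ne\chi_{j+1}$, we have $\delta_S\ge2^{-j-1}$, and Taylor's formula gives $|f-F_j|\le C2^{-j\alpha}$. Thus $|f-F|\le C\delta_S^\alpha$ off $S$, and also on $S$ by continuity.

Now fix $M=\lfloor\beta\rfloor+1$. Comparing $P_s$ and $P_{s'}$ with $f$ in (5), we obtain $|\partial^\gamma u_j|\le C2^{j(|\gamma|-\alpha)}$ for $|\gamma|\le M$. This also holds for $j=0$. The support of $u_j$ has volume at most $Ck_j2^{-jd}$. Consequently,

$$\int\omega_j|\hat u_j|^2d\xi\le Ck_j,\qquad\omega_j(\xi):=2^{2j\beta}+2^{2j(\beta-M)}(1+|\xi|^2)^M .$$

Splitting the sum at $4^j=1+|\xi|^2$ shows that $\sum_j\omega_j^{-1}\le C(1+|\xi|^2)^{-\beta}$. By Schwarz's inequality and (6),

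$$\|F\|_{H^\beta}^2\le C\sum_j\int\omega_j|\hat u_j|^2d\xi\le Ck .\qquad∎$$

To select finitely many neurons, we use a theorem of Dolbeault, Krieg and Ullrich in transposed form. A duality of this kind between sampling and the choice of features appears in Bach [19].

*Proposition 3:* ([18, Theorem 1]) There is a universal integer $c_*$ with the following property. Consider a separable reproducing kernel Hilbert space whose kernel $K$ satisfies $\int K(w,w)d\mu(w)<\infty$. Let $s_0\ge s_1\ge\cdots$ be the singular values of its embedding into $L^2_\mu$. Then, for every integer $M\ge1$,

$$\inf_{w_j,\ \phi_j\in L^2_\mu}\ \sup_g\Big\|g-\sum_{j=1}^{c_*M}g(w_j)\phi_j\Big\|^2_{L^2_\mu}\le\frac1M\sum_{i\ge M}s_i^2,$$

where $g$ runs over the unit ball of the space.

*Theorem 1:* For every Borel probability measure $\rho_X$ and every gauge $\delta$ of size $k$, there are $w_1,\dots,w_N$, $N\le Ck$, such that the orthogonal projection $I_k$ of $L^2_{\rho_X}$ onto $\operatorname{span}\{\Phi_{w_j}\}$ satisfies

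$$\sup_{f\in\Lambda^\alpha}\|f-I_kf\|^2\le C\int\delta^{2\alpha}d\rho_X .$$

*Proof.* Write $Q=\int\delta^{2\alpha}d\rho_X$ and $T^*u(w)=\langle u,\Phi_w\rangle$. We first find $w_1,\dots,w_N$ such that

$$\|T^*u\|^2_{L^2_\mu}\le\frac{CQ}k\|u\|^2\quad\text{whenever }u\perp\Phi_{w_1},\dots,\Phi_{w_N}.\tag{7}$$

It suffices to consider $u$ in the closed span $H$ of all the $\Phi_w$. If $Q=0$, then $\rho_X$ is carried by at most $k$ points, and we choose the $\Phi_{w_j}$ to be a basis of $H$.

Let $Q>0$. The space $T^*H$, with the norm carried over from $H$, is a separable reproducing kernel Hilbert space. Its kernel $\langle\Phi_w,\Phi_{w'}\rangle$ has trace $\kappa$. Take $V$ and $v_w$ from Proposition 1(c), and $M=\max\{k,\dim V\}$. The operator sending $u$ to the function $w\mapsto\langle u,v_w\rangle$ has rank at most $M$. Comparing it with $T^*$ in the Hilbert–Schmidt norm, we get

$$\sum_{i\ge M}s_i^2\le\int\|\Phi_w-v_w\|^2d\mu(w)\le CQ .$$

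The orthogonality in (7) means that $T^*u$ vanishes at all the $w_j$. Hence Proposition 3 yields (7).

For $f\in\Lambda^\alpha$, take $q$ as in (4). For a unit vector $u$ orthogonal to the $\Phi_{w_j}$,

$$|\langle f,u\rangle|\le\|f-Tq\|+\|q\|_{L^2_\mu}\|T^*u\|_{L^2_\mu}\le C\sqrt Q .$$

Taking the supremum over $u$ proves Theorem 1. ∎

## III. Main Results

Define the quantization error of $\rho_X$ and an associated K-functional by

$$Q_k:=\inf_{1\le|S|\le k}\int\delta_S^{2\alpha}d\rho_X,\qquad\mathcal K(t):=\inf_{k\ge1}(Q_k+kt).$$

The first result says that logistic neurons span nearly extremal subspaces for every measure.

*Theorem 2:* Suppose that $\alpha$ is not an integer. For every Borel probability measure $\rho_X$ on $R^d$ and every $m\ge1$, there are at most $Cm$ neurons $\sigma(a_j\cdot x+b_j)$ whose span $U$ satisfies

$$\sup_{f\in\Lambda^\alpha}\ \inf_{g\in U}\|f-g\|\le C\,D_m(\rho_X).$$

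We next define the estimator. For $w\in R^{d+1}$ put $g_w:=(\Phi_w(x_i))_{i=1}^n\in R^n$. For $W=(w_1,\dots,w_N)$, let $G(W)$ be the Gram determinant of $g_{w_1},\dots,g_{w_N}$, with $G(\emptyset)=1$.

1. Draw the hidden layer $W$, including its size $N\in\{0,\dots,n\}$, from the probability distribution
$$\frac1Z\,\frac{G(W)}{N!}\,d\mu(w_1)\cdots d\mu(w_N).\tag{8}$$
2. Let $f_W$ minimize $\varepsilon_z$ over $\operatorname{span}\{\Phi_{w_1},\dots,\Phi_{w_N}\}$.

The normalizing constant $Z$ is finite by Lemma 1 below. Almost surely $G(W)>0$, so $f_W$ is unique. It is a network with $2N$ neurons. Its construction uses only $\alpha$ and the data, and there is no width or regularization parameter to choose.

*Theorem 3:* Let $\rho$ be any distribution with $|y|\le L$ and $f_\rho\in\Lambda^\alpha$. For every gauge $\delta$ of size $k$,

$$E\|\pi f_W-f_\rho\|^2+\frac{EN}n\le C\Big(\int\delta^{2\alpha}d\rho_X+\frac kn\Big).\tag{9}$$

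If $\alpha$ is not an integer, then $C^{-1}\mathcal K(1/n)\le R_n(\rho_X)\le C\mathcal K(1/n)$, and

$$E\|\pi f_W-f_\rho\|^2\le C\,R_n(\rho_X),\qquad EN\le C\,nR_n(\rho_X).\tag{10}$$

If $\alpha$ is an integer, (10) holds with $C\log n$ in place of $C$.

In particular, one hidden layer gives the intrinsic-dimension rate without a logarithm.

*Corollary 1:* Let $\alpha>0$ be arbitrary and $f_\rho\in\Lambda^\alpha$. Suppose that, for some $B\ge1$, $d^*>0$ and all $R\in(0,1]$, the support of $\rho_X$ is covered by at most $BR^{-d^*}$ balls of radius $R$. Then, for $n\ge B$,

$$E\|\pi f_W-f_\rho\|^2+\frac{EN}n\le C\Big(\frac Bn\Big)^{\frac{2\alpha}{2\alpha+d^*}} .$$

Finally, we return to (1), where the inner weights are trained. As the minimum need not be attained, $f_z$ denotes any measurable choice that comes within $1/n$ of the infimum.

*Theorem 4:* There is an integer $C_0$ with the following property. Let $n\ge C_0$, $1\le k\le n$, $m=C_0k$, $L_n=n^2$ and $0\le\lambda\le n^{-2}$. If $f_\rho\in\Lambda^\alpha$, then for every gauge $\delta$ of size $k$,

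$$E\|\pi f_z-f_\rho\|^2\le C\Big(\int\delta^{2\alpha}d\rho_X+\frac{k\log n}n\Big).\tag{11}$$

For non-integer $\alpha$, the best choice of $k$ gives the bound $CR_n(\rho_X)\log n$.

*Remark 1:* Theorem 3 covers behavior that a dimension does not describe. Let $d=1$ and let $\alpha$ be non-integer. If $\rho_X$ is carried by $\{2^{-i}:i\ge1\}$, then $Q_k\le4^{-\alpha k}$, and the risk is at most $Cn^{-1}\log n$. If $\rho_X$ gives the integers $i\ge1$ masses proportional to $i^{-2}$, then $Q_k\asymp1/k$, and the exact rate is $n^{-1/2}$.

*Remark 2:* Theorems 1–3 use only that some finite combination $\Phi$ of translates of $\sigma$ is a nonzero Schwartz function. With constants depending also on $\sigma$, they therefore hold for tanh and, through second differences, for softplus, GELU and SiLU.

## IV. Preliminaries

This section collects four lemmas. In the first two, $x_1,\dots,x_n$ are fixed and

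$$A:=\int g_wg_w^{\top}d\mu(w).$$

The orthogonal projection of $R^n$ onto $\operatorname{span}\{g_{w_j}\}$ is denoted by $P_W$. For $0<\theta\le1$, the symbols $Z_\theta$ and $E_\theta$ refer to (8) with $\mu$ replaced by $\theta\mu$.

The distribution (8) is a determinantal point process. Parts (a) and (b) below are known (cf. [20], and [21] for continuous volume sampling). Short proofs are included.

*Lemma 1:* (a) $Z_\theta=\det(I+\theta A)$.

(b) $E_\theta(I-P_W)=(I+\theta A)^{-1}$.

(c) If $u\in R^n$ and $P_Wu=\sum_jc_jg_{w_j}$, then $E_\theta\sum_j|c_j|\le C\sqrt n\,E_\theta|(I-P_W)u|$.

*Proof.* (a) By the Cauchy–Binet formula, $G(W)$ is the sum of the squared $N\times N$ minors of $(\Phi_{w_j}(x_i))$. Expanding the determinants shows that the square of the minor with row set $J$ has $\mu^{\otimes N}$-integral $N!\det A_{J,J}$. Thus $Z_\theta=\sum_J\theta^{|J|}\det A_{J,J}=\det(I+\theta A)$.

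(b) The computation in (a) applies to any square integrable family of vectors. Add to $\theta\mu$ an atom of mass 1 carrying a vector $u$. Tuples containing this atom twice contribute zero, and appending it once multiplies $G(W)$ by $|(I-P_W)u|^2$. Hence

$$\det(I+\theta A+uu^\top)=Z_\theta\big(1+E_\theta|(I-P_W)u|^2\big).$$

The left side also equals $Z_\theta(1+u^\top(I+\theta A)^{-1}u)$, and $u$ is arbitrary.

(c) Let $W'=(w_1,\dots,w_{N-1})$ and $g=(I-P_{W'})g_{w_N}$. Then $G(W)=G(W')|g|^2$, and $c_N=u\cdot g/|g|^2$ when $G(W)>0$. By symmetry in the $w_j$,

$$E_\theta\sum_j|c_j|=\theta\,E_\theta\int\big|(I-P_W)u\cdot g_w\big|\,d\mu(w).$$

By Proposition 1(a), the integral is at most $C$ times the $\ell^1$ norm of $(I-P_W)u$. ∎

*Lemma 2:* Let $f\in\Lambda^\alpha$ and $u=(f(x_i))_i$. Let $\delta$ be a gauge of size $k$ and $\Delta:=\sum_i\delta(x_i)^{2\alpha}$. Then

$$E_\theta|(I-P_W)u|^2\le C(\Delta+k/\theta),\qquad E_\theta N\le C(k+\theta\Delta).$$

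*Proof.* By (4), $u=e+\int q(w)g_w\,d\mu(w)$ with $|e|^2\le C\Delta$ and $\|q\|^2_{L^2_\mu}\le Ck$. For $v=(I+\theta A)^{-1}u$, Schwarz's inequality gives

$$u\cdot v\le\big(|e|^2+\theta^{-1}\|q\|^2_{L^2_\mu}\big)^{1/2}\big(|v|^2+\theta v^\top Av\big)^{1/2}.$$

The last factor is $(u\cdot v)^{1/2}$. The first estimate now follows from Lemma 1(b).

The same lemma gives $E_\theta N=\operatorname{tr}[\theta A(I+\theta A)^{-1}]$. This matrix is dominated both by $I$ and by $\theta A$. Let $\Pi$ project onto $\{(v(x_i))_i:v\in V\}$, with $V$ from Proposition 1(c). Then, by (2),

$$E_\theta N\le\operatorname{tr}\Pi+\theta\int|(I-\Pi)g_w|^2d\mu(w)\le Ck+C\theta\Delta .\qquad∎$$

The next lemma supplies the lower bounds. The function $h$ in its proof is a version of the local bandwidth of [13], [14]. Step 1 adapts facility location arguments from [22], [23].

*Lemma 3:* For every $\rho_X$ and $t\in(0,1]$ there are finitely many functions $\psi_i$ with disjoint supports such that $\sum_i\pm\psi_i\in\Lambda^\alpha$ for all signs, and

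$$|\psi_i|\le\tfrac14,\qquad\|\psi_i\|^2\le\frac t{16},\qquad\mathcal K(t)\le C\sum_i\|\psi_i\|^2 .$$

*Proof.* With open balls, define

$$h(x):=\sup\{R\in(0,1]:R^{2\alpha}\rho_X(B(x,R))\le t\}.$$

Then $h^{2\alpha}\ge t$, and $h$ is 1-Lipschitz by inclusion of balls. Moreover,

$$h(x)^{2\alpha}\rho_X(B(x,h(x)))\le t,\qquad(2h(x))^{2\alpha}\rho_X(B(x,2h(x)))>t\ \text{ if }h(x)<1.\tag{12}$$

*Step 1.* We show that $\mathcal K(t)\le C\int h^{2\alpha}d\rho_X$.

Go through the finitely many nonempty sets $\{2^{-j-1}\le h<2^{-j}\}$, $j\ge0$, starting with the smallest values of $h$. From each, add points $s$ to a set $S$ for as long as the balls $B(s,4h(s))$ can be kept disjoint. By (12), each ball has mass at least $4^{-\alpha}t$, so the process is finite.

By construction, every $x$ with $h(x)<1$ has a point $s'\in S$ with

$$h(s')\le2h(x),\qquad|x-s'|\le12h(x).$$

It follows that $h\ge h(s)/6$ on $B(s,2h(s))$ for each $s\in S$. Indeed, if this failed at $x$, the corresponding $s'$ would differ from $s$ and lie in $B(s,4h(s))$. Hence, by (12),

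$$t|S|\le\sum_{s\in S}(2h(s))^{2\alpha}\rho_X(B(s,2h(s)))\le12^{2\alpha}\int h^{2\alpha}d\rho_X .$$

If $S$ is empty, add any point, at the cost $t\le\int h^{2\alpha}d\rho_X$. Since $\delta_S\le12h$ everywhere, Step 1 follows.

*Step 2.* Take a maximal disjoint family of balls $B(\zeta_i,h_i/20)$, where $h_i=h(\zeta_i)$. By maximality and the Lipschitz property, the balls $B(\zeta_i,h_i/4)$ cover $R^d$. On the $i$-th of these, $h\le5h_i/4$.

If two balls $B(\zeta_i,h_i/2)$ meet, their radii differ by a factor of at most 3. Comparing volumes, each of them meets at most $C$ others. They can thus be divided into $C$ classes, each consisting of disjoint balls. Some finite subfamily of one class therefore satisfies

$$\int h^{2\alpha}d\rho_X\le C\sum_ih_i^{2\alpha}\rho_X(B(\zeta_i,h_i/4)).\tag{13}$$

Fix a smooth $0\le\psi\le1$, supported in $B(0,1/2)$ and equal to 1 on $B(0,1/4)$. For this subfamily put

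$$\psi_i(x):=\eta h_i^\alpha\,\psi\big((x-\zeta_i)/h_i\big).$$

An increment of a derivative of $\sum_i\pm\psi_i$ involves at most two terms, and $h_i\le1$. So these sums belong to $\Lambda^\alpha$ for a small $\eta=\eta(\alpha,d)\le1/4$. The remaining assertions follow from (12), (13) and Step 1. ∎

*Lemma 4:* (cf. [3, Theorem 11.4 and Chapter 16]) Let $\mathcal N_1(\epsilon,\mathcal F)$ be the supremum of the empirical $L_1$ covering numbers of $\mathcal F$ over all choices of $n$ points. If the functions in $\mathcal F$ are bounded by $L$, then for $t>0$,

$$P\Big\{\exists f\in\mathcal F:\|f-f_\rho\|^2\ge2\big(\varepsilon_z(f)-\varepsilon_z(f_\rho)\big)+t\Big\}\le14\,\mathcal N_1\Big(\frac t{80L},\mathcal F\Big)e^{-nt/(5136L^4)}.$$

Furthermore, $\mathcal N_1(\epsilon,\pi\mathcal H_m)\le(CmL_n/\epsilon)^{Cm}$ for $0<\epsilon\le1$ and $m,L_n\ge1$.

## V. Proofs of the Main Theorems

*Proof of Theorem 2.* Take the $\psi_i$ of Lemma 3, and let $P$ be an orthogonal projection of rank at most $m$ in $L^2_{\rho_X}$. The $\psi_i$ are orthogonal and $\|\psi_i\|^2\le t$, so Bessel's inequality gives $\sum_i\|P\psi_i\|^2\le mt$. The average of $\|(I-P)\sum_i\pm\psi_i\|^2$ over all signs is therefore at least $\sum_i\|\psi_i\|^2-mt$. Hence

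$$\mathcal K(t)\le C_1(D_m^2+mt),\qquad0<t\le1 .$$

If $t\ge D_m^2/m$, some $k$ thus satisfies $Q_k+kt\le3C_1mt$. With $k_*=\lceil3C_1m\rceil$, we have $k\le k_*$ and $Q_{k_*}\le3C_1mt$. Since $D_m\le1$, we may take the infimum over these $t$, which gives

$$Q_{k_*}\le3C_1D_m^2 .$$

There is a set $S$ with $|S|\le k_*$ and $\int\delta_S^{2\alpha}d\rho_X\le2Q_{k_*}$. This is clear if $Q_{k_*}>0$. If $Q_{k_*}=0$, the support of $\rho_X$ has at most $k_*$ points and serves as $S$. Applying Theorem 1 to $\delta_S$ proves Theorem 2. ∎

*Proof of Theorem 3.* The proof has four steps. The first is a leave-one-out estimate for truncated least squares, of the kind used for a fixed linear space in [24]. The second allows the space to depend on the sample.

*Step 1.* Add an independent observation $(x_{n+1},y_{n+1})$. Let $G^+$, $A^+$, $Z^+$, $P^+_W$ be the objects defined from all $n+1$ inputs, with $\theta=1$. Write $\mathbf y=(y_i)_{i\le n+1}$ and $u=(f_\rho(x_i))_{i\le n+1}$, and define

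$$\Psi_i(W):=8\big((P^+_W\mathbf y)_i-u_i\big)^2+32L^2(P_W^+)_{ii}\ \ge0 .$$

We claim that, whenever $G(W)>0$,

$$\big(\pi f_W(x_{n+1})-u_{n+1}\big)^2\le\Psi_{n+1}(W).\tag{14}$$

Put $p=(P_W^+)_{n+1,n+1}\in[0,1]$. If $y_{n+1}$ is replaced by $f_W(x_{n+1})$, then $f_W$ is also the least-square fit to all $n+1$ points. By linearity,

$$(P^+_W\mathbf y)_{n+1}=(1-p)f_W(x_{n+1})+p\,y_{n+1}.$$

For $p\le1/2$ this gives

$$|\pi f_W(x_{n+1})-u_{n+1}|\le2\big|(P^+_W\mathbf y)_{n+1}-u_{n+1}\big|+4Lp .$$

For $p>1/2$ the same inequality holds because its left side is at most $2L$. Squaring proves (14).

*Step 2.* Adding an input adds a positive semidefinite matrix to the Gram matrix, so $G(W)\le G^+(W)$. The matrix $I+A^+$ has leading block $I+A$ and last diagonal entry $1+\kappa$. Lemma 1(a) and the Schur complement formula give $Z^+\le(1+\kappa)Z$. Consequently,

$$\frac{G(W)}Z\le(1+\kappa)\frac{G^+(W)}{Z^+}.\tag{15}$$

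Let $E^+$ denote expectation when $W$ is drawn with the density $G^+/Z^+$. This density is symmetric in the $n+1$ inputs. By (14), (15) and exchangeability,

$$\begin{aligned}E\|\pi f_W-f_\rho\|^2&\le(1+\kappa)E^+\Psi_{n+1}\\&=\frac{1+\kappa}{n+1}E^+\Big(8|P^+_W\mathbf y-u|^2+32L^2N\Big).\end{aligned}$$

Given the inputs and $W$, the $y_i$ are independent, with means $u_i$ and variances at most $L^2$. The conditional mean of $|P_W^+\mathbf y-u|^2$ is therefore at most $|(I-P^+_W)u|^2+L^2N$.

Apply Lemma 2 with $\theta=1$ to the $n+1$ inputs, and note that $E\Delta=(n+1)\int\delta^{2\alpha}d\rho_X$. This bounds the first term in (9). Lemma 2 for $n$ inputs bounds the second.

*Step 3.* We prove by Assouad's argument that, for every $\alpha>0$,

$$\mathcal K(1/n)\le CR_n(\rho_X).\tag{16}$$

Take the $\psi_i$ of Lemma 3 with $t=1/n$. For each sign vector $\epsilon$, let $x$ have law $\rho_X$, and let $y\in\{-L,L\}$ have conditional mean $\sum_i\epsilon_i\psi_i(x)$.

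The $\chi^2$ divergence between the laws on $\{-L,L\}$ with means $Lv$ and $-Lv$ is $4v^2/(1-v^2)$, which is at most $5v^2$ for $|v|\le1/4$. Hence two sample distributions differing only in $\epsilon_i$ have Kullback–Leibler divergence at most $5n\|\psi_i\|^2\le5/16$. By Pinsker's inequality, their total variation distance is below $1/2$.

For any $\hat f$, its squared distances to $\psi_i$ and to $-\psi_i$ on the support of $\psi_i$ add up to at least $2\|\psi_i\|^2$. Its risk on this support, averaged over the two distributions, is thus at least $\|\psi_i\|^2/2$. Averaging over all signs and summing over $i$ gives $R_n(\rho_X)\ge\frac12\sum_i\|\psi_i\|^2$. This proves (16).

*Step 4.* If $\alpha$ is not an integer, the infimum of the right side of (9) over gauges of kind (i) is $C\mathcal K(1/n)$. Together with (16), this gives all the assertions.

If $\alpha$ is an integer, take any finite nonempty $S$ and the balls of radii $2^{-j}$, $0\le j\le\lceil(\log_2n)/(2\alpha)\rceil$, around its points. They define a gauge $\delta$ of size at most $C|S|\log n$, with $\delta^{2\alpha}\le C(\delta_S^{2\alpha}+1/n)$. So the left side of (9) is at most $C\mathcal K(1/n)\log n$, and (16) applies again. ∎

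*Proof of Corollary 1.* Apply (9) to a covering of the support by balls of radius $R=(B/n)^{1/(2\alpha+d^*)}$. Both terms on the right are at most $R^{2\alpha}$. ∎

*Proof of Theorem 4.* Fix the inputs, and let $u$ and $\Delta$ be as in Lemma 2 with $f=f_\rho$. Choose $\theta=k/(k+\Delta)$. By Lemma 2, Lemma 1(c) and Markov's inequality, there is a tuple $W$ for which simultaneously

$$N\le Ck,\qquad|(I-P_W)u|^2\le C(k+\Delta),\qquad\sum_j|c_j|\le C\sqrt{n(k+\Delta)}\le Cn .$$

If $C_0$ is large enough, $f^*:=\sum_jc_j\Phi_{w_j}$ therefore belongs to $\mathcal H_m$. Its penalty in (1) is at most $\lambda(\sum_j|c_j|)^2\le C(k+\Delta)/n$.

Since $f^*$ depends only on the inputs, the conditional mean of $\varepsilon_z(f^*)-\varepsilon_z(f_\rho)$ is $|(I-P_W)u|^2/n$. Also $\varepsilon_z(\pi f_z)\le\varepsilon_z(f_z)$. Comparing $f_z$ with $f^*$ and averaging over the inputs, we obtain

$$E\big(\varepsilon_z(\pi f_z)-\varepsilon_z(f_\rho)\big)\le C\Big(\frac kn+\int\delta^{2\alpha}d\rho_X\Big).$$

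Integrating the tail bound of Lemma 4 for $\mathcal F=\pi\mathcal H_m$ gives

$$E\|\pi f_z-f_\rho\|^2\le2E\big(\varepsilon_z(\pi f_z)-\varepsilon_z(f_\rho)\big)+\frac{Cm\log n}n .$$

This proves (11).

Finally, $Q_k+k(\log n)/n$ exceeds 1 for $k>n$ and is at most 2 for $k=1$. Its minimum over $k\le n$ is thus at most $2\mathcal K((\log n)/n)\le2\mathcal K(1/n)\log n$. The last assertion follows from (16). ∎

## VI. Conclusion

For every non-integer order $\alpha$ and every Borel probability measure on $R^d$, the following have been established.

1. One hidden layer of logistic neurons attains the Kolmogorov widths of the Hölder class, up to constant factors in the error and in the number of neurons (Theorem 2).

2. Least squares on the hidden layer (8) attains the minimax risk of the unknown measure up to a constant (Theorem 3). With a suitable width, the estimator of [1] does so up to one logarithm (Theorem 4).

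The order $\alpha$ is assumed known. For integer $\alpha$, Corollary 1 has no logarithm, but whether the logarithm in Theorem 3 can be removed for all measures is left open.

## References

[1] Y. Zhao, D. Yu, Learning rates of neural network estimators via the new FNNs operators. *Proc. IJCNN,* Beijing, 2014.

[2] Z. X. Chen, F. L. Cao, The approximation operators with sigmoidal functions. *Comput. Math. Appl.,* 58 (2009), 758-765.

[3] L. Györfi, M. Kohler, A. Krzyżak, H. Walk, *A distribution-free theory of nonparametric regression.* Springer, New York, 2002.

[4] H. N. Mhaskar, Neural networks for optimal approximation of smooth and analytic functions. *Neural Comput.,* 8 (1996), 164-177.

[5] Z. Fu, Y. Wang, Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks. arXiv:2608.19797.

[6] Y. Yang, D. X. Zhou, Nonparametric regression using over-parameterized shallow ReLU neural networks. *J. Mach. Learn. Res.,* 25 (2024).

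[7] Y. Liu, Z. Wang, L. Wu, S. Zhang, Smoothness adaptivity in constant-depth neural networks: optimal rates via smooth activations. arXiv:2602.19691.

[8] T. Nagler, Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.

[9] R. Nakada, M. Imaizumi, Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. *J. Mach. Learn. Res.,* 21 (2020).

[10] T. Nagler, S. Langer, Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539.

[11] M. Kohler, A. Krzyżak, V. Molinero Römer, Learning of deep neural network regression estimates using gradient descent with pruning. arXiv:2608.25743.

[12] S. Chakraborty, P. L. Bartlett, A statistical analysis for supervised deep learning with exponential families for intrinsically low-dimensional data. arXiv:2412.09779.

[13] S. Gaïffas, Uniform estimation of a signal based on inhomogeneous data. arXiv:math/0610113.

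[14] J. Schmidt-Hieber, P. Zamolodtchikov, Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. arXiv:2204.05003.

[15] N. Murata, An integral representation of functions using three-layered networks and their approximation bounds. *Neural Networks,* 9 (1996), 947-956.

[16] A. van der Vaart, H. van Zanten, Information rates of nonparametric Gaussian process methods. *J. Mach. Learn. Res.,* 12 (2011), 2095-2119.

[17] C. Fefferman, B. Klartag, Fitting a $C^m$-smooth function to data I. *Ann. of Math.,* 169 (2009), 315-346.

[18] M. Dolbeault, D. Krieg, M. Ullrich, A sharp upper bound for sampling numbers in $L_2$. *Appl. Comput. Harmon. Anal.,* 63 (2023), 113-134.

[19] F. Bach, On the equivalence between kernel quadrature rules and random feature expansions. *J. Mach. Learn. Res.,* 18 (2017).

[20] M. Dereziński, M. W. Mahoney, Determinantal point processes in randomized numerical linear algebra. *Notices Amer. Math. Soc.,* 68 (2021), 34-45.

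[21] A. Belhadji, R. Bardenet, P. Chainais, Kernel interpolation with continuous volume sampling. *Proc. ICML,* 2020.

[22] R. R. Mettu, C. G. Plaxton, The online median problem. *SIAM J. Comput.,* 32 (2003), 816-832.

[23] M. Bădoiu, A. Czumaj, P. Indyk, C. Sohler, Facility location in sublinear time. *Proc. ICALP,* 2005.

[24] J. Mourtada, T. Vaškevičius, N. Zhivotovskiy, Distribution-free robust linear regression. *Math. Stat. Learn.,* 4 (2021), 253-292.
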